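# The Minimax Sample Complexity of Learning Ising Models from Multi-Start Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the reconstruction of the graph of an Ising model from single steps of Glauber dynamics applied to uniformly random configurations. Let the model have $n$ spins, degree at most $d$, and non-zero couplings of magnitude between $\alpha$ and $\beta$. We show that the necessary and sufficient number of updates per spin is

$$\Theta\left(\left[\frac{1+\sqrt d\,\sinh 2\beta}{\sinh^2\alpha}+\frac{\beta d}{\alpha}\right]\ln n\right).$$

For large $n$ this holds with absolute constants, for all $0<\alpha\le\beta$ and all $2\le d\le n^{0.99}$. The rate is attained in polynomial time, by an estimator that repeatedly refines the one-step correlations and ties together the weights of neighbors whose correlations are close.

## 1. Introduction

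The graph of an Ising model records which pairs of variables interact directly, and inferring it from data is a basic task in physics, biology and machine learning. With independent samples from the Gibbs distribution, this can be done efficiently (Bresler, 2015; Vuffray et al., 2016; Klivans & Meka, 2017). However, the number of samples must grow exponentially in $\beta d$, where $\beta$ is the largest coupling and $d$ the largest degree (Santhanam & Wainwright, 2012). Exponential bounds also appear when the data is one long trajectory of Glauber dynamics (Bresler et al., 2018; Gaitonde et al., 2025).

Dutt, Lokhov, Vuffray and Misra (2021) showed that data collected far from equilibrium can be more informative. In their M-regime, each sample is one Glauber step from a uniformly random configuration. Their main theorem recovers the graph from

$$O\big(d\max(d,\alpha^{-2})\,e^{2\beta d}\ln n\big)$$

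updates per spin, where $\alpha$ is the smallest coupling. Gaitonde and Mossel (2024) improved the exponent. They estimate the couplings to accuracy $\varepsilon$ from $O((\beta d)^2)\,e^{O(\beta\sqrt d)}\varepsilon^{-4}\ln n$ updates per spin, which gives the graph when $\varepsilon<\alpha/2$. To our knowledge, this is the best published dependence on $\beta$ and $d$.

At a single spin, the problem is support recovery in logistic regression with uniform binary covariates. For Gaussian covariates there are sharp results when all non-zero coefficients are equal (Mazumdar & Sangwan, 2025), and one-bit compressed sensing bounds that are quadratic in the dynamic range (Gupta et al., 2010). Binary covariates behave differently (Chardon et al., 2024). In particular, an odd number of equal strong couplings can hide a weak one, so that the noiseless problem is not identifiable (Dutt et al., 2021; Bansal et al., 2022).

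In this work we determine the sample complexity of structure learning in the M-regime up to a constant factor, jointly in $d$, $\alpha$, $\beta$ and $n$. No polynomial factor in the degree or the couplings is left undetermined. The answer has two terms. The first is the cost of detecting one weak edge hidden behind strong ones, and it grows only as $\sqrt d$. The second is the cost of locating many weak edges at once, and it is linear in both $d$ and the dynamic range $\beta/\alpha$. The main difficulty is to prove that these costs add. We do so with a rigidity statement: when some neighbor is very hard to see, the other couplings must be close to a vector with few distinct values.

Several ingredients come from earlier work.

- The one-step correlations are the Chow parameters of a noisy halfspace. They were used to locate influential variables by O'Donnell & Servedio (2011) and Chandrasekaran et al. (2025).
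- Testing coordinates against the residual of a preliminary fit is a known device in sparse linear regression (Ndaoud & Tsybakov, 2020).
- Our fitting step uses the leave-one-out analysis of support vectors (Vapnik, 1998) and the small-batch treatment of label errors of Kearns & Li (1993).
- Lemma 1 adapts an argument of Gotsman & Linial (1994). Closely related estimates appear in Keller & Klein (2019).
- Our lower bounds start from the parity obstruction of Dutt et al. mentioned above.

Section 2 sets up the problem. Section 3 gives the estimator and the main results, and Section 4 lists what remains open. Appendices S1 and S2 contain the proofs.

## 2. Problem statement

### 2.1. Ising model

An Ising model on a graph $([n],E)$ gives to $\sigma\in\{-1,+1\}^n$ a probability proportional to

$$\exp\Big(\sum_{\{i,j\}\in E}J_{ij}\sigma_i\sigma_j+\sum_iH_i\sigma_i\Big).$$

We set $J_{ij}=0$ outside $E$. The class $\mathcal M(n,d,\alpha,\beta)$ consists of the models with maximum degree at most $d$, with $\alpha\le|J_{ij}|\le\beta$ on $E$, and with $|H_i|\le\beta$.

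### 2.2. Glauber dynamics with multi-start

A sample in the M-regime is a triple $(\sigma^0,\sigma^1,I)$. The configuration $\sigma^0$ and the node $I$ are uniform and independent. Given $I=i$, the configuration $\sigma^1$ agrees with $\sigma^0$ outside $i$, and

$$\mathbb E[\sigma_i^1\mid\sigma^0,I=i]=\tanh\Big(\sum_{k\ne i}J_{ik}\sigma_k^0+H_i\Big).$$

We observe $m$ independent samples, and $m_i$ denotes the number with $I=i$.

### 2.3. The model selection problem

Let $m^\star$ be the least $m$ for which some estimator returns $E$ with probability at least $1-\delta$ for every model in $\mathcal M(n,d,\alpha,\beta)$. We always assume $0<\delta\le1/2$.

**Notation.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write

$$\kappa=1+\sqrt d\,\sinh2\beta,\qquad \Lambda=\frac{\kappa}{\sinh^2\alpha}+\frac{\beta d}{\alpha},\qquad a=\min(1,\alpha).$$

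## 3. Learning Ising models at the optimal rate

### 3.1. Learning algorithm

Each neighborhood is learned separately. For a sample with $I=i$, draw an independent uniform sign $\xi$, and set $X_i=\xi$, $X_k=\xi\sigma_k^0$ for $k\ne i$, and $Y=\xi\sigma_i^1$. Then

$$X\text{ is uniform on }\{-1,+1\}^n,\qquad Y\in\{-1,+1\},\qquad \mathbb E[Y\mid X]=\tanh\langle w,X\rangle,\tag{1}$$

where $w_i=H_i$ and $w_k=J_{ik}$ for $k\neq i$. We describe the algorithm for a vector $w$ with at most $d$ non-zero entries. For the Ising model, one runs it with $d+1$ in place of $d$ and removes $i$ from the output.

The algorithm estimates the vector $\chi=\mathbb E[YX]$, which has the same support as $w$. For $u\in\mathbb R^n$, let

$$\operatorname{err}(u)=\mathbb P(Y\langle u,X\rangle\le0).$$

If $\operatorname{err}(u)$ is small, the residual $Y-\operatorname{sign}\langle u,X\rangle$ is rarely non-zero, so $\chi$ can be estimated with small variance. A better estimate of $\chi$ in turn leads to a better classifier. Each round halves a bound $\tau$ on the error of the current estimate $\hat\chi$.

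Classifiers are fitted in a subspace $W\subseteq\mathbb R^n$ by the convex program

$$\textbf{Hinge estimator:}\qquad \hat u=\operatorname*{argmin}_{u\in W}\sum_{t=1}^N\big(1-Y^{(t)}\langle u,X^{(t)}\rangle\big)_+,\tag{2}$$

where we take the minimizer of least Euclidean norm. To choose $W$, put

$$T=\{k:|\hat\chi_k|>\tau\},\qquad \chi_*=\frac{\sinh2\alpha}{32\kappa},\qquad \tau_0=\frac{\epsilon\alpha}{1+\beta\sqrt d},\qquad \lambda_\tau=\ln\frac{2e\tau}{\chi_*}.$$

There are two kinds of rounds.

- In a **coarse round** ($\tau>\tau_0$), $W$ consists of all vectors supported on $T$.
- In a **fine round** ($\chi_*/2\le\tau\le\tau_0$), we partition $T$ into *bins* according to the value of $\lfloor a|\hat\chi_k|/\tau\rfloor$. Then $W$ is spanned by the vectors $\sum_{k\in B}\operatorname{sign}(\hat\chi_k)e_k$, one for each bin $B$.

The remaining parameters are as follows, where $\epsilon$, $C_0$ and $C_1$ are absolute constants.

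| Round | $h_\tau$ | $N_\tau$ | $\eta_\tau$ | $\delta_\tau$ |
|---|---|---|---|---|
| coarse | $C_0\tau\big(\sqrt d+\frac{1+\beta}{\alpha}\big)$ | $\lceil\sqrt d/\tau\rceil$ | $6h_\tau$ | $\delta\tau_0/(4\tau)$ |
| fine | $C_0\tau\lambda_\tau^2/a$ | $\lfloor1/(4h_\tau)\rfloor$ | $36C_0\lambda_\tau h_\tau$ | $\delta\chi_*/(8\tau)$ |

Finally, let $L_\tau=\ln(n/\delta_\tau)$ and $M_\tau=\lceil C_1L_\tau\eta_\tau/\tau^2\rceil$.

**Algorithm 1.** Start with $\tau=1$ and $\hat\chi=0$. Repeat the following steps, always with fresh samples.

1. Compute $T$. If $\tau<\chi_*/2$, return $T$.
2. Form $W$, and solve (2) on each of $\lceil C_1L_\tau\rceil$ batches of $N_\tau$ samples.
3. Compute the empirical error of these candidates on $M_\tau$ samples. If all errors exceed $2\eta_\tau$, return $T$. Otherwise let $\hat u$ be the best candidate and set $\psi(x)=\operatorname{sign}\langle\hat u,x\rangle$.
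4. Set $\hat\chi$ to the average of $(Y-\psi(X))X$ over $M_\tau$ samples, plus the average of $\psi(X')X'$ over $\lceil C_1L_\tau/\tau^2\rceil$ simulated uniform vectors $X'$.
5. Replace $\tau$ by $\tau/2$.

The simulation in Step 4 uses no data. Our first result is the following guarantee.

**Theorem 1 (M-regime: upper bound).** *Consider a model in $\mathcal M(n,d,\alpha,\beta)$, and condition on the sequence of updated nodes. Suppose that for every $i$,*

$$m_i\ge C\left[\frac{1+\sqrt d\,\sinh2\beta}{\sinh^2\alpha}+\frac{\beta d}{\alpha}\right]\ln\frac n\delta .$$

*Then Algorithm 1, run at each node with confidence parameter $\delta/n$, recovers $E$ with probability at least $1-\delta$. Its running time is polynomial in $n$ and $m$.*

The node identities are not actually needed. Given $I=i$, the sign $\sigma_i^0$ is uniform and independent of $((\sigma_k^0)_{k\ne i},\sigma_i^1)$. The event that spin $i$ flips therefore has probability $1/2$ and is independent of the data used in (1). So the theorem also holds when $I$ is hidden and $m_i$ counts the observed flips of spin $i$.

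### 3.2. Scaling of the sample complexity

Both terms in Theorem 1 are necessary, even for zero-field ferromagnets and with unlimited computation.

**Theorem 2 (M-regime: lower bound).** *If $d\ge2$ and $n\ge32d$, then for all $0<\alpha\le\beta$,*

$$\frac{m^\star}{n}\ge c\left[\frac{1+\sqrt d\,\sinh2\beta}{\sinh^2\alpha}\ln\frac n\delta+\frac{\beta d}{\alpha}\ln\frac nd\right].$$

By the Chernoff bound, all $m_i$ are at least $m/(2n)$ except with probability $ne^{-m/(8n)}$. Since $\Lambda\ge1$, the two theorems give the minimax rate.

**Corollary 1.** *Fix $\nu\in(0,1)$. If $n\ge32d$, $2\le d\le n^{1-\nu}$ and $\delta\ge n^{-1/\nu}$, then*

$$m^\star=\Theta(\Lambda\,n\ln n)$$

*for all $0<\alpha\le\beta$, with constants that depend only on $\nu$.*

The formula contains the following regimes.

| Couplings | Order of $\Lambda$ |
|---|---|
| $\beta\le d^{-1/2}$ | $1/\alpha^2$ |
| $\alpha\le d^{-1/2}\le\beta\le1$ | $\beta\sqrt d/\alpha^2$ |
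| $d^{-1/2}\le\alpha\le\beta\le1$ | $\beta d/\alpha$ |
| $\alpha\le1\le\beta$ | $\sqrt d\,e^{2\beta}/\alpha^2+\beta d/\alpha$ |
| $1\le\alpha\le\beta$ | $\sqrt d\,e^{2(\beta-\alpha)}+\beta d/\alpha$ |

For fixed $\alpha$ and $\beta$, the cost is $\Theta(d\ln n)$ updates per spin. If all couplings have the same magnitude, it is $\Theta((d+\alpha^{-2})\ln n)$ at every temperature.

The fine rounds are what separate the exponential factor from the term linear in $d$. With $\alpha=1$, for example, our analysis of coarse rounds alone would leave a term $de^{2\beta}$, whereas the true order is $\sqrt d\,e^{2\beta}+\beta d$.

## 4. Conclusions and future work

We have determined the sample complexity of structure learning in the M-regime up to constants, and shown that computational efficiency costs at most a constant factor in samples.

Outside the range of Corollary 1, the two bounds differ in the logarithm multiplying $\beta d/\alpha$. We have not closed this gap for nearly linear degrees or superpolynomially small $\delta$. Our estimator takes $d$, $\alpha$ and $\beta$ as inputs, returns the graph rather than the coupling values, and has constants that we have not optimized. It would be interesting to find the corresponding rate for a learner that chooses the initial configurations.

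---

## S1. Analysis of the estimator

Throughout this appendix, $(X,Y)$ follows (1), and $w$ has at most $d$ non-zero entries, each of magnitude at most $\beta$. We write $S=\langle w,X\rangle$ and $v=\mathbb E\operatorname{sech}^2S$. The constants are fixed in this order: first $\epsilon<1/128$ is chosen small, then $C_0\ge1$ large, and then $C_1$ large.

**Theorem 3 (Recovery of one neighborhood).** *Algorithm 1 uses at most $C\Lambda\ln(n/\delta)$ samples and runs in time polynomial in $n$ and this number. With probability at least $1-\delta$, its output satisfies*

$$\{j:|w_j|\ge\alpha\}\subseteq T\subseteq\operatorname{supp}w.$$

Theorem 1 follows by a union bound over the nodes, because replacing $d$ by $d+1$ at most doubles $\Lambda$.

### S1.1. Conditions for a successful round

**Condition 1.** The current estimate is accurate: $\|\hat\chi-\chi\|_\infty\le\tau$.

Since $\chi_k=0$ whenever $w_k=0$, this condition implies that $T\subseteq\operatorname{supp}w$. It also implies that $\hat\chi_k$ has the sign of $\chi_k$ on $T$, and that $|\chi_k|\le2\tau$ outside $T$.

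**Condition 2.** A neighbor is still missing: some $j\notin T$ has $|w_j|\ge\alpha$.

Theorem 3 rests on three propositions, which are proved in Sections S1.4 to S1.6.

**Proposition 1 (Error of the hinge estimator).** *Let $\dim W\le K$ with $K\ge1$, and let $\hat u$ solve (2).*

1. *If $\mathbb E(1-Y\langle u,X\rangle)_+\le h$ for some $u\in W$, then $\mathbb E\operatorname{err}(\hat u)\le h+2K/(N+1)$.*
2. *If $\operatorname{err}(u)\le h$ for some $u\in W$ and $N=\lfloor1/(4h)\rfloor$, then $\operatorname{err}(\hat u)\le36Kh$ with probability at least $1/2$.*

**Proposition 2 (Coarse rounds).** *Under Conditions 1 and 2, some $u$ supported on $T$ satisfies*

$$\mathbb E(1-Y\langle u,X\rangle)_+\le C_0\tau\Big(\sqrt d+\frac{1+\beta}\alpha\Big).$$

**Proposition 3 (Rigidity in fine rounds).** *In a fine round where Conditions 1 and 2 hold, $\dim W\le C_0\lambda_\tau$, and some $u\in W$ satisfies $\operatorname{err}(u)\le C_0\tau\lambda_\tau^2/a$.*

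### S1.2. Proof of the neighborhood recovery theorem

**Correctness.** Condition 1 holds initially. Suppose that it holds at the start of a round with $\tau\ge\chi_*/2$, and condition on the past. For large $C_1$, each of the following three statements fails with probability at most $\delta_\tau/3$.

(a) *If Condition 2 holds, some candidate has error at most $\eta_\tau$.* It suffices that each batch produces such a candidate with probability at least $1/2$. In a coarse round, Propositions 1 and 2 bound the expected error by $h_\tau+2\tau\sqrt d\le3h_\tau$, and Markov's inequality applies. In a fine round, use Proposition 3 and the second part of Proposition 1.

(b) *Every candidate with error at most $\eta_\tau$ has empirical error at most $2\eta_\tau$, and no candidate with error above $4\eta_\tau$ does.* Since $\eta_\tau\ge\tau$, we have $M_\tau\eta_\tau\ge C_1L_\tau$. The claim follows from the multiplicative Chernoff bound and a union bound over the candidates.

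(c) *If $\operatorname{err}(\hat u)\le4\eta_\tau$, then Step 4 achieves $\|\hat\chi-\chi\|_\infty\le\tau/2$.* The expectations of the two averages add up to $\chi$. Each variable $(Y-\psi(X))X_k$ is bounded by $2$ and has second moment at most $16\eta_\tau$. Bernstein's inequality and $\eta_\tau\ge\tau$ give accuracy $\tau/4$ in every coordinate of the first average. Hoeffding's inequality does the same for the second.

The numbers $\delta_\tau$ form two geometric series, each with sum at most $\delta/2$. So with probability at least $1-\delta$, these statements and Condition 1 hold throughout the run. In particular, $T\subseteq\operatorname{supp}w$.

If the algorithm stops at Step 3, then (a) and (b) show that Condition 2 fails, as required. If it stops at Step 1, Lemma 2(i) below gives $|\hat\chi_j|\ge\chi_*-\tau>\tau$ whenever $|w_j|\ge\alpha$.

**Number of samples.** In both kinds of round, $N_\tau\le\eta_\tau/\tau^2$. A round therefore uses at most $CL_\tau\eta_\tau/\tau^2$ samples. Summing over dyadic $\tau>\tau_0$, the coarse rounds use at most

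$$\frac C{\tau_0}\Big(\sqrt d+\frac{1+\beta}\alpha\Big)\ln\frac n\delta
\le C\left[\frac{\sqrt d}\alpha+\frac{\beta d}\alpha+\frac{(1+\beta)(1+\beta\sqrt d)}{\alpha^2}\right]\ln\frac n\delta .$$

The first term in the bracket is at most the third, because $\alpha\le\beta$. The third is at most $C\kappa/\sinh^2\alpha$. This is immediate for $\beta\le1$, and for $\beta\ge1$ it follows from $\beta/\alpha\le\sinh\beta/\sinh\alpha$.

The fine rounds use at most

$$C\sum_{\text{dyadic }\tau\ge\chi_*/2}\frac{\lambda_\tau^3}{a\tau}\Big(\ln\frac n\delta+\lambda_\tau\Big)\le\frac{C}{a\chi_*}\ln\frac n\delta\le\frac{C\kappa}{\sinh^2\alpha}\ln\frac n\delta ,$$

where the last step uses $a\ge\tanh\alpha$.

**Running time.** Problem (2) is a linear program followed by a convex quadratic program, both with integer data of size polynomial in $n$ and $N$. The simulation in Step 4 has polynomial size because $1/\tau\le\eta_\tau/\tau^2$. ∎

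### S1.3. Small-ball probabilities and correlations

A *Rademacher sum* is a variable $R=\langle z,X\rangle$ with $z$ fixed. From $\mathbb ER^4\le3\|z\|_2^4$, the Hölder and Paley–Zygmund inequalities give

$$\mathbb E|R|\ge\|z\|_2/\sqrt3,\qquad \mathbb P\big(|R|\ge\|z\|_2/2\big)\ge3/16.\tag{S1}$$

**Lemma 1.** *If $\|z\|_\infty\le b$, then*

$$\frac{b}{4(b+\|z\|_2)}\le\mathbb P(|R|\le b)\le\sup_t\mathbb P(|R-t|\le b)\le\frac{Cb}{b+\|z\|_2}.$$

*In particular, $\mathbb P(|R|\le b)\ge1/(8\sqrt d)$ if $R$ has at most $d$ terms. Also, deleting terms from $R$ decreases $\mathbb P(|R|\le b)$ by at most a constant factor.*

*Proof.* We may assume $z\neq0$. By the Berry–Esseen theorem, the distribution function of $R/\|z\|_2$ is uniformly within $C\|z\|_\infty/\|z\|_2$ of the standard Gaussian one. This gives the upper bound.

For the lower bound, first suppose that $R$ has $N$ terms, with $z_k\ge0$. Add a term $z_0X_0$ with $z_0>b$, chosen so that $R'=R+z_0X_0$ never vanishes. Conditioning on all coordinates other than $0$ and $k$ shows that

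$$\mathbb E[X_k\operatorname{sign}R']\le\mathbb E[X_0\operatorname{sign}R']=\mathbb P(|R|<z_0).$$

Multiplying by $z_k$ and summing gives $\mathbb E|R'|\le\mathbb P(|R|<z_0)\sum_{k=0}^Nz_k$. Apply (S1) and Cauchy–Schwarz, and let $z_0\downarrow b$, to obtain

$$\mathbb P(|R|\le b)\ge\big(3(N+1)\big)^{-1/2}.\tag{S2}$$

Next we group the terms. Each term with $|z_k|>b/2$ forms its own block. Scan the other terms in order, and close the current block as soon as its sum exceeds $b/2$ in magnitude. All block sums have magnitude at most $b$, and all but at most one have magnitude above $b/2$.

Reversing every sign in a block preserves the partition. Hence, given the partition and the relative signs inside each block, $R$ is a Rademacher sum with one term per block. Its conditional second moment is the sum of the squared block sums. The number $N$ of blocks therefore satisfies $\mathbb EN\le1+4\|z\|_2^2/b^2$. Apply (S2) conditionally and use Jensen's inequality. ∎

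Propositions 2 and 3 are unaffected by changing the sign of a coordinate, so from now on we assume $w\ge0$. For $x\ge0$, define

$$\varphi_x(z)=\frac{\tanh(z+x)-\tanh(z-x)}2=\frac12\int_{-x}^x\operatorname{sech}^2(z+t)\,dt=\frac{\sinh2x}{\cosh2z+\cosh2x}.$$

This function takes values in $[0,1]$ and increases with $x$. Let $S_{-k}$ and $S_{-kl}$ denote $S$ with the indicated terms deleted. Averaging over the deleted coordinates gives

$$\chi_k=\mathbb E\varphi_{w_k}(S_{-k})\ge0,\qquad \chi_k-\chi_l=\mathbb E\varphi_{w_k-w_l}(S_{-kl})\ge0\quad\text{if }w_k\ge w_l.\tag{S3}$$

**Lemma 2.** *Suppose that $w_j\ge\alpha$. Then:*

- (i) $\chi_j\ge\chi_*$.
- (ii) $\mathbb P(|S_{-j}|\le t)\le4(\chi_j/a)\,e^{2(t-\alpha)}$ *for $t\ge\alpha$.*
- (iii) $v\le4\chi_j/a$.
- (iv) $\chi_k\le Cvw_k$ *if $w_k\le1$, and* $\chi_k-\chi_l\le Cv(w_k-w_l)$ *if $0\le w_k-w_l\le1$.*

*Proof.* For $t\ge\alpha$, (S3) gives

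$$\chi_j\ge\mathbb E\varphi_\alpha(S_{-j})\ge\frac{\sinh2\alpha}{2\cosh2t}\,\mathbb P(|S_{-j}|\le t).$$

For (i), take $t=b=\max(1,\beta)$, and use Lemma 1 together with $\cosh(2b)(1+\beta\sqrt d/b)\le4\kappa$. For (ii), use $\cosh2t\le e^{2(t-\alpha)}\cosh2\alpha$ and $\tanh2\alpha\ge a/2$.

Now put $q_x(z)=\frac12[\operatorname{sech}^2(z+x)+\operatorname{sech}^2(z-x)]$. Since $\ln\operatorname{sech}^2$ is $2$-Lipschitz, the integral formula for $\varphi_x$ yields

$$\varphi_x(z)\ge\tfrac12(1-e^{-2x})\,q_x(z)\quad(x\ge0),\qquad \varphi_x(z)\le e^4x\,q_x(z)\quad(0\le x\le1).$$

We have $v=\mathbb Eq_{w_k}(S_{-k})$ for every $k$. Restricting to the event $X_k\ne X_l$ also gives $v\ge\frac12\mathbb Eq_{w_k-w_l}(S_{-kl})$. Parts (iii) and (iv) now follow from (S3). ∎

### S1.4. Error of the hinge estimator

*Proof of Proposition 1.* Take $N+1$ samples, and let $z_t$ be the orthogonal projection of $Y^{(t)}X^{(t)}$ onto $W$. Let $F(u)=\sum_t(1-\langle u,z_t\rangle)_+$, and let $F^*$ be its minimum on $W$. Call $t$ a *mistake* if the estimator computed without sample $t$ has non-positive inner product with $z_t$. We claim that there are at most $F^*+2K$ mistakes.

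By linear programming duality, $F^*$ is the maximum of $\sum_t\mu_t$ over $\mu\in[0,1]^{N+1}$ with $\sum_t\mu_tz_t=0$. Choose an optimal vertex $\mu$. It has at most $K$ coordinates in $(0,1)$, and hence at most $F^*+K$ non-zero coordinates. For $u\in W$,

$$F(u)-F^*=\sum_t\Big[(1-\langle u,z_t\rangle)_+-\mu_t(1-\langle u,z_t\rangle)\Big].$$

Every summand is non-negative. Its zero set $P_t\subseteq W$ is given by $\langle u,z_t\rangle\ge1$ if $\mu_t=0$, by $\langle u,z_t\rangle=1$ if $0<\mu_t<1$, and by $\langle u,z_t\rangle\le1$ if $\mu_t=1$. The minimizers of $F$ form the set $\bigcap_sP_s$. If $\mu_t=0$, the same identity shows that the minimizers without sample $t$ form the set $\bigcap_{s\ne t}P_s$.

Let $u^*$ be the point of least norm in $\bigcap_sP_s$. By the optimality conditions and Carathéodory's theorem, $u^*$ is a conic combination of at most $K$ inward normals of active constraints. Deleting any other constraint leaves $u^*$ as the point of least norm. So for all but $F^*+2K$ indices $t$, we have $\mu_t=0$ and the estimator without sample $t$ equals $u^*\in P_t$. This proves the claim.

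By exchangeability, $\mathbb E\operatorname{err}(\hat u)$ is the expected fraction of mistakes. Part 1 follows from $\mathbb EF^*\le(N+1)h$.

For Part 2, let $\mathcal C$ be the event that $Y^{(t)}\langle u,X^{(t)}\rangle>0$ for all $t\le N$. Then $\mathbb P(\mathcal C)\ge1-Nh\ge3/4$. If the same inequality also holds for $t=N+1$, then scaling $u$ shows that $F^*=0$. Exchangeability now gives

$$\mathbb E[\operatorname{err}(\hat u)\mathbf 1_{\mathcal C}]\le h+\frac{2K}{N+1}\le9Kh.$$

By Markov's inequality, $\mathcal C\cap\{\operatorname{err}(\hat u)>36Kh\}$ has probability at most $1/4$. ∎

### S1.5. Coarse rounds

*Proof of Proposition 2.* Write $S=A+U$, where $A$ collects the terms in $T$. Let $s^2=\mathbb EU^2$ and $\rho=\max(1,s/2)$. Condition 2 gives $s\ge\alpha$, so $a\rho\ge\alpha/2$. By Lemma 2(iii) and Cauchy–Schwarz,

$$v\le8\tau/a,\qquad \mathbb E[YU]=\sum_{k\notin T}w_k\chi_k\le2\tau\sqrt d\,s.\tag{S4}$$

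Choose $u$ with $\langle u,X\rangle=A/\rho$. Pointwise,

$$(1-YA/\rho)_+\le2\cdot\mathbf 1\{|A|<\rho\}+(|A|-YA)/\rho.$$

*First term.* If $s\le2$, then $\rho=1$ and $\mathbb P(|U|\le4)\ge3/4$. By independence, $v\ge\frac34\operatorname{sech}^2(5)\,\mathbb P(|A|<1)$. Hence $\mathbb P(|A|<\rho)\le C\tau/a\le C\tau(1+\beta)/\alpha$.

If $s>2$, the symmetry of $U$ gives $\mathbb E[YU]=\mathbb E[|U|\varphi_{|U|}(A)]$. On the event $|A|<\rho\le|U|$ we have $\varphi_{|U|}(A)\ge\frac12\tanh2$. So (S1) and (S4) yield $\mathbb P(|A|<\rho)\le C\,\mathbb E[YU]/s\le C\tau\sqrt d$.

*Second term.* Jensen's inequality gives $\mathbb E|A|\le\mathbb E|S|$. Since $1-\tanh|S|\le\operatorname{sech}^2S$,

$$\mathbb E(|A|-YA)\le\mathbb E(|S|-YS)+\mathbb E[YU]\le\mathbb E\big[|S|\operatorname{sech}^2S\big]+2\tau\sqrt d\,s.$$

Let $b=\max(1,\beta)$. Split the range of $|S|$ into intervals of length $b$ and apply Lemma 1:

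$$\mathbb E\big[|S|\operatorname{sech}^2S\big]\le bv+Cb\,\mathbb P(|S|\le b)\sum_{p\ge1}(p+1)e^{-2pb}\le Cbv.$$

The last step uses $b\ge1$ and $v\ge e^{-2b}\,\mathbb P(|S|\le b)$. The expectation of the second term is therefore at most

$$\frac{Cb\tau}{a\rho}+4\tau\sqrt d\le \frac{C\tau(1+\beta)}{\alpha}+4\tau\sqrt d.\qquad∎$$

### S1.6. Fine rounds

This section proves Proposition 3, and its hypotheses are in force throughout. None of the constants below depends on $\epsilon$.

If $\beta\le1$, then $\kappa\le4(1+\beta\sqrt d)$, so $\tau_0<\chi_*/2$ and there are no fine rounds. Hence $\beta>1$. Fix the missing neighbor $j$ of Condition 2, and put

$$Z=S_{-j},\qquad\theta=\tau/a,\qquad\gamma=\max(1,\alpha)\le\beta,\qquad\lambda=\lambda_\tau\ge1.$$

From $\tau\le\tau_0$, $\chi_j\le2\tau$ and Lemma 2,

$$\theta\le\frac{\epsilon\gamma}{\beta\sqrt d},\qquad v\le8\theta,\qquad\mathbb P(|Z|\le\gamma)\le8e^2\theta.\tag{S5}$$

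Let $g(z)=\frac12[\tanh(z+w_j)+\tanh(z-w_j)]$. This function is odd and increasing, and $g(Z)=\mathbb E[Y\mid(X_k)_{k\ne j}]$. Since $\tanh S=g(Z)+X_j\varphi_{w_j}(Z)$,

$$\mathbb P(YZ\le0)\le\mathbb E(Y-g(Z))^2=v+\mathbb E\varphi_{w_j}(Z)^2\le v+\chi_j\le10\theta.\tag{S6}$$

Lemma 1 puts mass at least $1/(8\sqrt d)$ on the event $|Z|\le\beta$. The next lemma says that, as long as $j$ is missing, a much shorter interval cannot carry comparable mass.

**Lemma 3.** *Fix an absolute constant $c'>0$, and suppose that $8e^2\epsilon<c'$. If $x\ge0$ and*

$$\mathbb P\big(|Z|\le\max(\gamma,\beta-x)\big)\ge c'/\sqrt d,$$

*then $x<\beta$ and $x\le C\lambda$.*

*Proof.* By (S5), $\mathbb P(|Z|\le\gamma)<c'/\sqrt d$, so $\beta-x>\gamma$. Lemma 2(ii) then gives $c'/\sqrt d\le8\theta e^{2(\beta-x-\alpha)}$. Since $\beta>1$, we have $\chi_*\le Ca\,e^{2(\alpha-\beta)}/\sqrt d$. Together these give $e^{2x}\le C\tau/\chi_*$. ∎

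**Lemma 4.** *There are at most $C\lambda$ bins.*

*Proof.* Let $k\in T$ and $x=\min(w_k,\beta-w_k)$. With probability at least $1/(16\sqrt d)$, both $|S_{-jk}|\le\beta$ and $X_kS_{-jk}\le0$ hold. On this event,

$$|Z|=\big||S_{-jk}|-w_k\big|\le\beta-x.$$

Lemma 3 gives $x\le C\lambda$. The weights in $T$ are therefore covered by $C\lambda$ intervals of length one. By Lemma 2(iv), the estimates $\hat\chi_k$ belonging to one such interval differ by at most $Cv+2\tau\le C\theta$. Bins have width $\theta$, so each interval meets at most $C$ bins. ∎

We now show that the weights vary little within bins. A *component* $e$ has a size $\omega_e\in(0,\beta]$ and a variable $\zeta_e$, and is one of the following:

- a single index $k\notin T\cup\{j\}$ with $w_k>0$, where $\omega_e=w_k$ and $\zeta_e=X_k$;
- a pair $k,l$ from one bin with $w_k>w_l$, where $\omega_e=w_k-w_l$ and $\zeta_e=(X_k-X_l)/2$.

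Condition 1 and the definition of the bins give $\mathbb E[Y\zeta_e]\le2\theta$. Combining this with Lemma 2(iv) and (S5),

$$0\le\mathbb E[Y\zeta_e]\le C\theta\min(1,\omega_e).\tag{S7}$$

**Lemma 5.** *Every family of disjoint components satisfies $\sum_e\omega_e^2\le C\lambda^2$.*

*Proof.* **Step 1: one component.** Let $f(z)=\max(-1,\min(1,2z/\gamma))$. We claim that

$$\mathbb E[\zeta_ef(Z)]\le C\theta\omega_e/\gamma.\tag{S8}$$

If $\omega_e>\gamma/4$, this follows from (S7), because (S5) and (S6) give

$$\mathbb E|f(Z)-Y|\le2\,\mathbb P(|Z|\le\gamma)+2\,\mathbb P(YZ\le0)\le C\theta.$$

If $\omega_e\le\gamma/4$, flip the single coordinate or swap the pair. This preserves the law of $X$ and maps $(\zeta_e,Z)$ to $(-\zeta_e,Z-2\omega_e\zeta_e)$. It changes $f(Z)$ by at most $4\omega_e/\gamma$, and only when $|Z|\le\gamma$. Thus $\mathbb E[\zeta_ef(Z)]\le(2\omega_e/\gamma)\,\mathbb P(|Z|\le\gamma)$, and (S8) follows from (S5).

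**Step 2: a family of components pushes $Z$ toward zero.** Let $Q$ be a non-empty family of disjoint components, and put

$$s^2=\sum_{e\in Q}\omega_e^2,\qquad U=\sum_{e\in Q}\omega_e\zeta_e,\qquad A=Z-U.$$

The sum $A$ is obtained from $Z$ by deleting the single indices of $Q$ and averaging the two weights of each pair. It is a Rademacher sum with at most $d$ terms, each bounded by $\beta$.

Let $\mathcal F$ be generated by the coordinates not used by $Q$ and by the sums $X_k+X_l$ over the pairs of $Q$. Then $A$ is $\mathcal F$-measurable. Given $\mathcal F$, the variable $U$ is a Rademacher sum with variance $V=\sum_{e\in Q}\omega_e^2\zeta_e^2\le s^2$.

For a pair $e$, let $A_e$ be $A$ with the two terms of $e$ deleted. By Lemma 1,

$$\mathbb P(\zeta_e\ne0,\,|A|\le\beta)=\tfrac12\mathbb P(|A_e|\le\beta)\ge c\,\mathbb P(|A|\le\beta).$$

For a single index, $\zeta_e^2=1$. Hence $\mathbb E[V\mid|A|\le\beta]\ge cs^2$. Because $V\le s^2$, this implies $\mathbb P(V\ge cs^2/2\mid|A|\le\beta)\ge c/2$.

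Now use $\mathbb P(|A|\le\beta)\ge1/(8\sqrt d)$, and apply (S1) and the symmetry of $U$ given $\mathcal F$. We obtain an absolute constant $c_1>0$ such that

$$\mathbb P(\mathcal G)\ge\frac{c_1}{\sqrt d},\qquad\text{where }\mathcal G=\{|A|\le\beta,\ |U|\ge c_1s,\ AU\le0\}.\tag{S9}$$

**Step 3: it rarely pushes $Z$ far past zero.** Suppose that $s\le(1+1/c_1)\beta$. By conditional symmetry,

$$\mathbb E[Uf(Z)]=\mathbb E\Big[\tfrac12U\big(f(A+U)-f(A-U)\big)\Big].$$

The integrand on the right is non-negative, and it equals $|U|$ when $|U|\ge|A|+\gamma$. By (S8), the left side is at most $C\theta s^2/\gamma$. With (S5), this gives

$$\mathbb P\big(\mathcal G\cap\{|U|\ge|A|+\gamma\}\big)\le\frac{C\theta s}{c_1\gamma}\le\frac{C\epsilon(1+1/c_1)}{c_1\sqrt d}\le\frac{c_1}{2\sqrt d},$$

provided that $\epsilon$ is a small enough absolute constant.

The rest of $\mathcal G$ has probability at least $c_1/(2\sqrt d)$ by (S9). On it,

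$$|Z|=\big||A|-|U|\big|\le\max(\gamma,\beta-c_1s).$$

Lemma 3 therefore gives $s<\beta/c_1$ and $s\le C\lambda$.

**Step 4: removing the restriction on $s$.** Add the components of the given family one at a time, starting from the empty family. If $s<\beta/c_1$ before an addition, then $s\le(1+1/c_1)\beta$ after it, since $\omega_e\le\beta$. Step 3 then restores $s<\beta/c_1$ and gives $s\le C\lambda$. By induction, this bound holds for the whole family. ∎

*Proof of Proposition 3.* Lemma 4 bounds $\dim W$. Let $\bar w$ equal the average of $w$ on each bin, and zero outside $T$. Since $\hat\chi_k>0$ on $T$, we have $\bar w\in W$. Put $\tilde w=\bar w+w_je_j$.

The function $\Phi(z)=\mathbb E\ln\cosh\langle z,X\rangle$ is convex and invariant under permutations and sign changes of the coordinates. The vector $\tilde w$ is an average of images of $w$ under these maps, so $\Phi(\tilde w)\le\Phi(w)$. Also, because $\tanh$ is increasing and $1$-Lipschitz,

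$$\tfrac12(\tanh y-\tanh x)^2\le\ln\cosh y-\ln\cosh x-(y-x)\tanh x.$$

Take $x=S$ and $y=\langle\tilde w,X\rangle$, and average over $X$:

$$\tfrac12\,\mathbb E\big(\tanh\langle\tilde w,X\rangle-\tanh S\big)^2\le\langle\chi,w-\tilde w\rangle=:D.\tag{S10}$$

Expanding over the bins,

$$D=\sum_{k\notin T\cup\{j\}}\chi_kw_k+\sum_B\frac1{|B|}\sum_{\{k,l\}\subseteq B}(\chi_k-\chi_l)(w_k-w_l).$$

All terms are non-negative by (S3). A uniformly random maximum matching of $B$ contains each pair with probability at least $1/|B|$. So the contribution of $B$ is at most the sum of $(\chi_k-\chi_l)(w_k-w_l)$ over some matching of $B$.

Discard the terms that vanish. The remaining pairs and single indices form a family of disjoint components. By (S7) and Lemma 5,

$$D\le2\sum_e\omega_e\,\mathbb E[Y\zeta_e]\le C\theta\sum_e\omega_e^2\le C\theta\lambda^2.$$

Finally, $g(\langle\bar w,X\rangle)$ and $g(Z)$ are the averages over $X_j$ of $\tanh\langle\tilde w,X\rangle$ and $\tanh S$. By (S6), (S10) and Jensen's inequality,

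$$\begin{aligned}\operatorname{err}(\bar w)&\le\mathbb E\big(Y-g(\langle\bar w,X\rangle)\big)^2\\&=\mathbb E(Y-g(Z))^2+\mathbb E\big(g(Z)-g(\langle\bar w,X\rangle)\big)^2\\&\le10\theta+2D\le C\theta\lambda^2.\qquad∎\end{aligned}$$

## S2. Proof of the lower bound

We use two standard inequalities (see Tsybakov, 2009, Chapter 2).

- **Bretagnolle–Huber.** A test between two equally likely laws $P$ and $P'$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|P')}$.
- **Fano.** If a uniform element of a finite set $\mathcal S$ can be identified from the data with probability at least $1/2$, then its mutual information with the data is at least $\frac12\ln|\mathcal S|-\ln2$.

Suppose that an estimator succeeds on $\mathcal M(n,d,\alpha,\beta)$ with probability at least $1-\delta$ from $m$ samples. It suffices to bound $m/n$ from below by each term of Theorem 2 separately.

### S2.1. The strong edges

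Let $q$ be the largest odd integer not exceeding $d/2$, so that $q\ge d/6$. Choose two disjoint sets of nodes, called the *sides*, each of size

$$N=(q+1)\Big\lfloor\frac n{2(q+1)}\Big\rfloor\ge\frac n4.$$

Partition each side into cliques of size $q+1$ with couplings $\beta$. All fields are zero. The remaining nodes are isolated, so their updates carry no information and can be ignored. The unknown edges will have coupling $\alpha$ and will join the two sides.

At a node of either side, the clique contributes a field $S=\beta R$, where $R$ is a sum of $q$ uniform signs. The variable $R$ takes only odd values, each with probability at most $1/\sqrt q$. Hence, for $x>0$,

$$\mathbb Ee^{-x|R|}\le\frac2{\sqrt q}\sum_{k\ge1,\ k\text{ odd}}e^{-xk}=\frac1{\sqrt q\,\sinh x}.\tag{S11}$$

Since $\operatorname{sech}^2S\le\min(1,4e^{-2|S|})$, it follows that $\mathbb E\operatorname{sech}^2S\le C/\kappa$.

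### S2.2. Detecting single weak edges

Fix a perfect matching between the sides, and include each of its $N$ edges independently with probability $1/2$. For one update at an endpoint, the divergence of the law without the edge from the law with the edge is

$$\begin{aligned}\mathbb E\Big[\tfrac12\ln\cosh(S+\alpha)+\tfrac12\ln\cosh(S-\alpha)-\ln\cosh S\Big]
&=\tfrac12\,\mathbb E\ln\big(1+\sinh^2\alpha\operatorname{sech}^2S\big)\\&\le\frac{C\sinh^2\alpha}\kappa.\end{aligned}$$

Condition on the sequence of updated nodes. The data then splits into $N$ independent testing problems, one for each edge of the matching. At least $N/2\ge n/8$ of them contain at most $2m/N\le8m/n$ samples. Each of those has divergence at most

$$\Delta=\frac{Cm\sinh^2\alpha}{n\kappa}.$$

The posterior is a product, so the best probability of solving all the problems is the product of the individual best probabilities. By the Bretagnolle–Huber inequality,

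$$1-\delta\le\exp\Big(-\frac n{32}e^{-\Delta}\Big).$$

Now $-\ln(1-\delta)\le2\delta$ and $n/\delta\ge128$. Hence $\Delta\ge\ln\frac n{64\delta}\ge\frac17\ln\frac n\delta$, that is,

$$\frac mn\ge\frac{c\,\kappa}{\sinh^2\alpha}\ln\frac n\delta.\tag{S12}$$

### S2.3. Locating many weak edges

If $\alpha\sqrt d\le1$, then $\kappa/\sinh^2\alpha\ge\beta\sqrt d/(2\alpha^2)\ge\beta d/(2\alpha)$, and (S12) already gives the second term. So assume that $\alpha\sqrt d>1$.

Let $r=\lfloor d/2\rfloor\ge d/3$ and $p=\lfloor N/r\rfloor$. Then $pr\ge n/8$ and $p\ge n/(4d)\ge\sqrt{n/d}$. On each side, select $r$ disjoint blocks of $p$ nodes. Join each block of one side to each block of the other by an independent uniform perfect matching with couplings $\alpha$. All degrees are at most $q+r\le d$. The graph is uniform on a set $\mathcal S$ with

$$\ln|\mathcal S|=r^2\ln p!\ge\tfrac12r^2p\ln p\ge\frac{nd}{96}\ln\frac nd\ge4\ln2.$$

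Consider an update at a node of either side, and let $Y$ be the new spin. Given the graph, the local field is $S+U$, where $U$ is independent of $S$ and is a sum of at most $r$ independent terms $\pm\alpha$. Put $t=1/(\alpha\sqrt d)<1$. The inequality $1/(1+e^{2z})\le e^{-tz}$ holds for all real $z$, so

$$\mathbb P(YS<0\mid S)\le e^{-t|S|}\,\mathbb Ee^{-tU}\le e^{-t|S|}e^{t^2\alpha^2r/2}\le2e^{-t|S|}.$$

This bound holds for each graph, and hence also after averaging over the graph. A Bernoulli variable with mean $x$ has entropy at most $2\sqrt x$. By (S11), the conditional entropy of $Y$ given $S$ satisfies

$$\mathsf H(Y\mid S)\le3\,\mathbb Ee^{-t|S|/2}\le\frac{6}{\sqrt q\,t\beta}\le\frac{C\alpha}\beta.$$

The initial configurations and the updated nodes are independent of the graph, and they determine the clique field $S$ of every sample. By subadditivity of entropy, the mutual information between the graph and the data is at most $Cm\alpha/\beta$. Fano's inequality requires it to be at least $\frac14\ln|\mathcal S|$. Therefore

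$$\frac mn\ge c\,\frac{\beta d}\alpha\ln\frac nd.$$

Together with (S12), this proves Theorem 2. ∎
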